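\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Forward-backward dynamics for nonconvex problems with block structure: discontinuous velocities and sharp stepsize conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
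\maketitle

\begin{abstract}
We study the dynamical system proposed by Bo\c{t} and Kanzler for minimizing $f(x)+g(y)+H(x,y)$, where $f,g$ are lower semicontinuous and $H$ is smooth. Their convergence theorem presupposes a chain rule, a trajectory with $\|\ddot z\|\le\beta\|\dot z\|$, and stepsizes of order $1/\beta$. We remove all three hypotheses for the forward-backward flow, and also for the continuous PALM flow if $H$ is quadratic or one of $f,g$ is convex. Under the Kurdyka-\L ojasiewicz property, every bounded solution then has finite length and converges to a critical point, although its velocity may be discontinuous. Solutions exist from almost every starting point. For quadratic $H$ the stepsize bound is exact. For general data we determine the largest admissible stepsize, up to an absolute constant, in terms of $\beta$ and the two rates of implicitness. For the PALM flow it is of order $(1+\beta)^{-1/2}$, and beyond this order there are semi-algebraic problems with periodic trajectories.
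\end{abstract}

\noindent\textbf{Key Words.} PALM, differential inclusion, nonconvex proximal map, Kurdyka-\L ojasiewicz property

\noindent\textbf{AMS subject classification.} 34A60, 37N40, 49J52, 90C26

\section{Introduction}

This paper concerns a continuous-time method for the problem
\begin{equation}\label{p}
\min_{z=(x,y)\in\R^n\times\R^m}\Psi(x,y):=f(x)+g(y)+H(x,y),
\end{equation}
whose data satisfy the following standing assumption.

\begin{ass}\label{A1}
The functions $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ are proper and lower semicontinuous, $H$ is differentiable with $L$-Lipschitz gradient, and all three are bounded from below.
\end{ass}

For $\lambda,\mu\in[0,1]$ and $\gamma_1,\gamma_2>0$, Bo\c{t} and Kanzler \cite{BK} associated with \eqref{p} the system
\begin{equation}\label{dyn}
\begin{cases}
\dot x+x\in\prox_{\frac1{\gamma_1L}f}\Big(x-\frac1{\gamma_1L}\nabla_xH\big(x,\,y+(1-\mu)\dot y\big)\Big),\\[1mm]
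\dot y+y\in\prox_{\frac1{\gamma_2L}g}\Big(y-\frac1{\gamma_2L}\nabla_yH\big(x+(1-\lambda)\dot x,\,y\big)\Big),\\
z(0)=z_0=(x_0,y_0),
\end{cases}
\end{equation}
where $\prox_{\alpha h}(w)$ is the set of minimizers of $h+\frac1{2\alpha}\|\cdot-w\|^2$. We write $\gamma:=\min\{\gamma_1,\gamma_2\}$.

An Euler step of length one turns \eqref{dyn} into the PALM algorithm of Bolte, Sabach and Teboulle \cite{BST} if $(\lambda,\mu)=(0,1)$, and into the forward-backward algorithm if $\lambda=\mu=1$. We call these two systems the \emph{PALM flow} and the \emph{forward-backward flow}. If $\Psi$ has the Kurdyka-\L ojasiewicz (KL) property and $\gamma>1$, bounded sequences of both algorithms converge, with no further condition on $f$ and $g$ \cite{ABS,BST}.

The continuous theory is much more restrictive. The main result of \cite{BK}, Theorem 8, gives finite length and convergence of a bounded trajectory under the following hypotheses. The functions $f$ and $g$ obey a chain rule and are locally absolutely continuous along $\dot z+z$, a regularization of $\Psi$ is a KL function,
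\begin{equation}\label{reg}
\dot z\text{ is locally absolutely continuous and }\|\ddot z(t)\|\le\beta\|\dot z(t)\|\text{ for a.e. }t\ge0
\end{equation}
for some $\beta>0$, and
\begin{equation}\label{old}
\gamma>1+\beta\big(1+\lambda+\mu+\max\{\lambda,\mu\}^2\big)+\tfrac{\lambda+\mu}2 .
\end{equation}
(On the first summand in \eqref{old}, see Remark \ref{missing}.) Such trajectories are shown to exist when $\mu=1$ and both $f$ and $g$ are convex. However, the proximal maps of the $\ell_0$ penalty and of rank constraints are discontinuous, and \eqref{reg} excludes every trajectory whose velocity jumps.

We say that $H$ has \emph{bilinear interaction} if $H(x,y)=H_1(x)+H_2(y)+\ip x{By}$ with a matrix $B$ and $C^3$ functions $H_1,H_2$. Every quadratic function has this form, for instance the coupling $\frac12\|x+y-c\|^2$ of sparse plus low-rank decomposition. Put
\[
\Lambda:=\sqrt{\big(1+(1-\lambda)\beta\big)\big(1+(1-\mu)\beta\big)},\qquad \ell:=\sqrt{1+\max\{\lambda,\mu\}^2}.
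\]
Our main result, Theorem \ref{main}, states that if $\Psi$ is a KL function, then a bounded solution of \eqref{dyn} has finite length and converges to a critical point under any one of the following conditions:
\begin{itemize}
\item[(C1)] $\lambda=\mu=1$ and $\gamma>1$;
\item[(C2)] $\max\{\lambda,\mu\}=1$, $H$ has bilinear interaction, and $\gamma>1$;
\item[(C3)] $\max\{\lambda,\mu\}=1$, at least one of $f,g$ is convex, and $\gamma\ge3$;
\item[(C4)] $\dot z$ is locally absolutely continuous, $H$ has bilinear interaction, and $\gamma>1$;
\item[(C5)] \eqref{reg} holds and $\gamma>\min\{7\Lambda,\ (1+\beta)\ell\}$.
\end{itemize}
No chain rule is assumed. Conditions (C1)--(C3) involve only the data, and under each of them solutions exist from almost every starting point. Case (C5) contains the theorem of \cite{BK}. For the PALM flow it lowers the required size of $\gamma$ from order $\beta$ to order $\sqrt\beta$.

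These conditions are sharp in three respects. The bound $\gamma>1$ in (C1), (C2) and (C4) is exact. The bound $7\Lambda$ is optimal up to an absolute factor, for all $\lambda,\mu,\beta$. The regularity hypothesis in (C4) cannot be dropped if $\lambda,\mu<1$. In particular, in contrast to the PALM algorithm, no stepsize depending only on $L$ makes the PALM flow converge on all semi-algebraic problems.

Projected and proximal gradient flows go back to Antipin \cite{Ant}, Bolte \cite{Bol}, and Abbas and Attouch \cite{AA}; see the survey \cite{Cse}. For one block and a convex nonsmooth term, Bo\c{t} and Csetnek \cite{BC} proved convergence under the KL property, and Gokhale, Davydov and Bullo \cite{GDB} showed that the objective decreases for every stepsize. In the same setting, Hassan-Moghaddam and Jovanovi\'c \cite{HJ} used the forward-backward envelope as a Lyapunov function. This envelope was studied for nonconvex terms, in discrete time, by Themelis, Stella and Patrinos \cite{TSP}, and our basic energy reduces to it when $\lambda=\mu=1$. Niu \cite{Niu} recently analysed a related flow for smooth differences of convex functions. To our knowledge, \cite{BK} has remained the best result for \eqref{dyn} with nonconvex $f$ and $g$.

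We borrow two ideas from other areas. Testing a subdifferential relation against derivatives and exponential averages of the trajectory is the idea behind the Popov and Zames--Falb multipliers of control theory \cite{Pop,ZF}. Constructing almost every trajectory from a bound on the divergence is in the spirit of DiPerna and Lions \cite{DL}.

Section \ref{sec2} rewrites \eqref{dyn} in terms of conjugate functions, and Section \ref{sec3} treats existence. Section \ref{sec4} constructs the Lyapunov functionals and derives convergence and rates. Section \ref{sec5} contains the examples that prove sharpness.

\section{Preliminaries}\label{sec2}

We denote by $\partial h$ the limiting subdifferential of $h$, by $\crit(h)$ the set of its zeros, and by $h^*(\xi):=\sup_w\{\ip\xi w-h(w)\}$ the conjugate of $h$; see \cite{RW}. The letters $C$ and $c$ denote positive constants which are independent of time and may change from line to line. Functions of time which agree almost everywhere (a.e.) are identified.

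\begin{Def}
A \emph{solution} of \eqref{dyn} is a locally absolutely continuous map $z:[0,+\infty)\to\R^n\times\R^m$ with $z(0)=z_0$ which satisfies both inclusions a.e. An \emph{equilibrium} is the value of a constant solution.
\end{Def}

\begin{Def}
A proper lower semicontinuous function $h$ has the \emph{KL property} at $\bar w\in\dom\partial h$ if there are $\ve>0$ and a continuous concave function $\vp:[0,\ve)\to[0,+\infty)$, of class $C^1$ on $(0,\ve)$, with $\vp(0)=0$ and $\vp'>0$, such that
\begin{equation}\label{KL}
\vp'\big(h(w)-h(\bar w)\big)\dist(0,\partial h(w))\ge1
\end{equation}
whenever $\|w-\bar w\|<\ve$ and $0<h(w)-h(\bar w)<\ve$. If $\vp(s)=cs^{1-\theta}$ can be chosen, with $\theta\in[0,1)$, then $\theta$ is a \emph{\L ojasiewicz exponent} at $\bar w$. A \emph{KL function} has the KL property at every point of $\dom\partial h$.
\end{Def}

Proper lower semicontinuous semi-algebraic functions are KL functions \cite{ABS,BST}. We use the following uniform version of \eqref{KL}.

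\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{ukl}
Let $h$ be constant on a compact set $\Omega$ and have the KL property at each of its points. Then there are $\ve$ and $\vp$ as above such that \eqref{KL} holds whenever $\bar w\in\Omega$, $\dist(w,\Omega)<\ve$ and $0<h(w)-h(\bar w)<\ve$.
\end{lemma}

Dividing $f,g,H$ by $L$, we assume from now on that $L=1$. We put
\[
a:=1-\mu,\qquad b:=1-\lambda .
\]
Exchanging the blocks exchanges $a$ and $b$. In Sections \ref{sec3} and \ref{sec4} we may and do assume $a\le b$. Thus $a=0$ under (C1)--(C3).

Let
\[
F:=f+\tfrac{\gamma_1}2\|\cdot\|^2,\qquad G:=g+\tfrac{\gamma_2}2\|\cdot\|^2,\qquad K(z):=\tfrac{\gamma_1}2\|x\|^2+\tfrac{\gamma_2}2\|y\|^2-H(z).
\]
The conjugates $F^*$ and $G^*$ are convex and finite, hence locally Lipschitz continuous. If $f$ is convex, then $F^*$ is differentiable with $\gamma_1^{-1}$-Lipschitz gradient, and likewise for $g$. Along a solution we write
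\begin{gather*}
(u,v):=\dot z,\qquad P=(p,q):=z+\dot z,\qquad \hat x:=x+bu,\qquad \hat y:=y+av,\\
d=(d_1,d_2):=\big(\nabla_xH(x,\hat y),\nabla_yH(\hat x,y)\big),\qquad \xi:=\gamma_1x-d_1,\qquad\eta:=\gamma_2y-d_2 .
\end{gather*}
Expanding the squares in the proximal maps shows that the inclusions in \eqref{dyn} are equivalent to
\begin{equation}\label{fy}
F(p)+F^*(\xi)=\ip\xi p,\qquad G(q)+G^*(\eta)=\ip\eta q .
\end{equation}
For any given $\xi,\eta$ these equations have solutions $p,q$. All of them satisfy $p\in\partial F^*(\xi)$, $q\in\partial G^*(\eta)$ and
\begin{equation}\label{growth}
\|p\|\le\tfrac2{\gamma_1}\|\xi\|+C,\qquad\|q\|\le\tfrac2{\gamma_2}\|\eta\|+C.
\end{equation}
Indeed, for a fixed $x'\in\dom f$ we have $\|p-\xi/\gamma_1\|^2\le\|x'-\xi/\gamma_1\|^2+\frac2{\gamma_1}(f(x')-\inf f)$.

The Lipschitz continuity of $\nabla H$ gives
\begin{equation}\label{dest}
\|\nabla H(P)-d\|\le\ell\|\dot z\|,\qquad|\ip{\nabla H(z)-d}{\dot z}|\le(a+b)\|u\|\|v\|\le\|\dot z\|^2 .
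\end{equation}
By Fermat's rule, $\nabla H(P)-d-(\gamma_1u,\gamma_2v)\in\partial\Psi(P)$, and therefore
\begin{equation}\label{subgrad}
\dist(0,\partial\Psi(P))\le C\|\dot z\|\quad\text{a.e.}
\end{equation}
In particular, every equilibrium belongs to $\crit(\Psi)$.

\section{Existence of a trajectory}\label{sec3}

The right-hand side of \eqref{dyn} need not be continuous or convex-valued. Bressan, Cellina and Colombo \cite{BCC} proved existence for such inclusions when the right-hand side is upper semicontinuous and cyclically monotone. The Gauss--Seidel structure of \eqref{dyn} does not preserve cyclic monotonicity, so we use a lower bound on the divergence instead.

\begin{theorem}\label{existence}
Let Assumption \ref{A1} and one of (C1)--(C3) hold. Then \eqref{dyn} has a solution for Lebesgue almost every $z_0\in\R^n\times\R^m$.
\end{theorem}

\begin{proof}
Recall that $a=0$. Define successively
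\begin{align*}
\xi(z)&:=\gamma_1x-\nabla_xH(z),& p(z)&:=\nabla F^*(\xi(z)),\\
\eta(z)&:=\gamma_2y-\nabla_yH(\lambda x+bp(z),y),& q(z)&:=\nabla G^*(\eta(z)),
\end{align*}
and let $\mathcal N$ be the Borel set where $p(z)$ or $q(z)$ is undefined. Outside $\mathcal N$ these vectors satisfy \eqref{fy}. Put $\Gamma:=(p,q)$.

\emph{Step 1: $\mathcal N$ is a null set.} A strongly monotone map has a Lipschitz inverse on its range, so preimages of null sets under it are null. For fixed $y$, the map $x\mapsto\xi(x,y)$ is strongly monotone. By the theorems of Rademacher and Fubini, $p$ is defined a.e.

If $g$ is convex, then $G^*$ is differentiable and we are done. Otherwise it suffices to check that, for fixed $x$, the map $y\mapsto\eta(x,y)$ is strongly monotone on its domain. This is clear if $b=0$. It is also clear if $f$ is convex and $\gamma\ge3$, because $p(x,\cdot)$ is then $\frac13$-Lipschitz. Under (C2), let primes denote values at $(x,y')$. Then $\xi-\xi'=-B(y-y')$, and hence
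\[
\ip{\eta-\eta'}{y-y'}\ge(\gamma-1)\|y-y'\|^2+b\ip{p-p'}{\xi-\xi'}\ge(\gamma-1)\|y-y'\|^2 .
\]

\emph{Step 2: smoothing.} Convolve $F^*,G^*,H$ with nonnegative smooth mollifiers supported in balls of radius $1/k$. Let $\Gamma_k$ be the smooth map obtained from the resulting functions $F_k^*,G_k^*,H^k$ by the formulas above. By \eqref{growth}, $\|\Gamma_k(z)\|\le C(1+\|z\|)$ uniformly in $k$. The upper semicontinuity of $\partial F^*$ and $\partial G^*$ gives
\begin{equation}\label{cc}
\Gamma_k(z_k)\to\Gamma(z)\quad\text{whenever }z_k\to z\notin\mathcal N .
\end{equation}
Let $X,Y\succeq0$ be the Hessians of $F_k^*,G_k^*$ at the arguments occurring in $\Gamma_k(z)$. Let $B_1,B_2$ be the values of $\nabla^2_{xy}H^k$ at the two points where $\nabla H^k$ is evaluated. Since $\|\nabla^2H^k\|\le1$, differentiation yields
\[
\operatorname{div}\Gamma_k\ge(\gamma-1)(\tr X+\tr Y)+b\tr(YB_2^\top XB_1).
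\]
The last term vanishes under (C1). It is nonnegative under (C2), where $B_1=B_2=B$. Under (C3) its modulus is at most $\min\{\|X\|\tr Y,\|Y\|\tr X\}\le\frac13(\tr X+\tr Y)$. Thus $\operatorname{div}\Gamma_k\ge0$ in all cases. By Liouville's formula, the flow $Z_k(t,\cdot)$ of $\dot z=\Gamma_k(z)-z$ consists of diffeomorphisms with Jacobian determinant at least $e^{-(n+m)t}$.

\emph{Step 3: passage to the limit.} Choose open sets $U_j\supseteq\mathcal N$ of measure at most $2^{-j}$, $j\ge1$, and let $w$ be the sum of their characteristic functions. Then $w$ is lower semicontinuous, $\int w\le1$, and $w=+\infty$ on $\mathcal N$. By Step 2, the functions
\[
I_k(z_0):=\int_0^\infty e^{-(n+m+1)t}\,w(Z_k(t,z_0))\,\md t
\]
satisfy $\int I_k\le1$. By Fatou's lemma, $\liminf_kI_k(z_0)<\infty$ for a.e.\ $z_0$.

Fix such a point. By the Arzel\`a--Ascoli theorem there is a subsequence along which $I_k(z_0)$ is bounded and $Z_k(\cdot,z_0)$ converges locally uniformly to a curve $z$. Lower semicontinuity and Fatou's lemma give $w(z(t))<\infty$, and so $z(t)\notin\mathcal N$, for a.e.\ $t$. Now \eqref{cc} and dominated convergence give $z(t)=z_0+\int_0^t(\Gamma(z)-z)\,\md s$. Hence $z$ is a solution.
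\end{proof}

\section{Asymptotic analysis}\label{sec4}

Throughout this section Assumption \ref{A1} holds, $z$ is a bounded solution of \eqref{dyn}, and one of (C1)--(C5) is satisfied. We sometimes write $x_t$ for $x(t)$, and similarly for other functions of time.

\subsection{Preparatory results}

\begin{lemma}\label{bounded}
The functions $\dot z,\xi,\eta,F(p),G(q)$ are essentially bounded.
\end{lemma}

\begin{proof}
By \eqref{fy} it suffices to bound $\dot z$. If $a=0$, then $\xi$ is bounded, and \eqref{growth} bounds $p$, then $\eta$, and then $q$.

Under (C4), for unit vectors $e,e'$ and $s>0$ we have
\begin{align*}
4s^2\ip e{Be'}&=H(se,se')+H(-se,-se')-H(se,-se')-H(-se,se')\\
&\le2s^2+2H(0,0)-2\inf H .
\end{align*}
Thus $\|B\|\le\frac12$. Now \eqref{growth} gives $\|p\|\le\|q\|/\gamma+C$ and $\|q\|\le\|p\|/\gamma+C$, and the claim follows from $\gamma>1$.

Under (C5), Gronwall's lemma gives $\|\dot z_{t+s}-\dot z_t\|\le(e^{\beta s}-1)\|\dot z_t\|$. If $e^{\beta h}=\frac32$, it follows that $\frac h2\|\dot z_t\|\le\|z_{t+h}-z_t\|\le C$.
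\end{proof}

To avoid differentiating $f$ and $g$, we work with
\[
\Phi_1:=\ip\xi x-F^*(\xi)=F(p)-\ip\xi u,\qquad\Phi_2:=\ip\eta y-G^*(\eta)=G(q)-\ip\eta v
\]
and with the energy
\[
\E:=\Phi_1+\Phi_2-K(z)=f(p)+g(q)+H(z)+\ip d{\dot z}+\tfrac{\gamma_1}2\|u\|^2+\tfrac{\gamma_2}2\|v\|^2 .
\]
By \eqref{dest} and Taylor's formula,
\begin{equation}\label{close}
|\E-\Psi(P)|\le C\|\dot z\|^2 .
\end{equation}

\begin{lemma}\label{chain}
The following statements hold, as do their analogues for $g,\eta,q,v,\Phi_2$, with functions $A_2$ and $\Delta_2$.
\begin{enumerate}
\item If $\xi$ is locally absolutely continuous, then so is $\Phi_1$, and $\dot\Phi_1=\ip\xi u-\ip{\dot\xi}u$. Moreover, for a.e.\ $t$,
\begin{equation}\label{mono}
\int_\tau^t\ip{p_t-p_s}{\dot\xi_s}\,\md s\ge0\qquad\text{for all }\tau\in[0,t].
\end{equation}
\item Without any regularity of $\xi$, there is a bounded Lipschitz function $A_1$ such that
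\[
\Delta_1:=A_1-\Phi_1\ge0\quad\text{and}\quad\dot A_1=\ip\xi u-\Delta_1\quad\text{a.e.}
\]
If $f$ is convex, then in addition $\Delta_1\ge\frac{\gamma_1}2\|u\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We use the classical chain rule argument for convex functions (compare \cite[Lemma 3.3]{Bre}). The function $F^*(\xi)$ is locally absolutely continuous. For a.e.\ $t$, the function $s\mapsto F^*(\xi_s)-\ip{p_t}{\xi_s}$ is differentiable and minimal at $s=t$. Hence $\frac{\md}{\md t}F^*(\xi)=\ip p{\dot\xi}$ a.e., which gives the formula for $\dot\Phi_1$. It also shows that the integral in \eqref{mono} equals $F^*(\xi_\tau)-F^*(\xi_t)-\ip{p_t}{\xi_\tau-\xi_t}$, which is nonnegative.

2. By Lemma \ref{bounded} there is a number $A_1(0)$ such that
\[
A_1(0)+F^*(\xi_t)-\ip{\xi_t}{x_0}\ge\tfrac{\gamma_1}2\|x_0-p_t\|^2\quad\text{for a.e. }t.
\]
Put $A_1(t):=e^{-t}A_1(0)+\int_0^te^{s-t}F(p_s)\,\md s$. Then $\dot A_1=F(p)-A_1=\ip\xi u-\Delta_1$. Since
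\begin{equation}\label{avg}
x_t=e^{-t}x_0+\int_0^te^{s-t}p_s\,\md s,
\end{equation}
we obtain from \eqref{fy} that
\begin{align*}
\Delta_1(t)={}&e^{-t}\big[A_1(0)+F^*(\xi_t)-\ip{\xi_t}{x_0}\big]\\
&+\int_0^te^{s-t}\big[F(p_s)-F(p_t)-\ip{\xi_t}{p_s-p_t}\big]\,\md s .
\end{align*}
The second bracket is nonnegative because $p_t$ minimizes $F-\ip{\xi_t}\cdot$. If $f$ is convex, this bracket is at least $\frac{\gamma_1}2\|p_s-p_t\|^2$. Jensen's inequality and \eqref{avg} then give $\Delta_1(t)\ge\frac{\gamma_1}2\|x_t-p_t\|^2$.
\end{proof}

For $\sigma_1,\sigma_2\in[0,1]$ define
\begin{align*}
\E_{\sigma_1,\sigma_2}&:=\E+(1-\sigma_1)\Delta_1+(1-\sigma_2)\Delta_2\\
&\phantom{:}=\sigma_1\Phi_1+(1-\sigma_1)A_1+\sigma_2\Phi_2+(1-\sigma_2)A_2-K(z).
\end{align*}
Suppose that $\sigma_1\xi$ and $\sigma_2\eta$ are locally absolutely continuous. By Lemma \ref{chain}, so is $\E_{\sigma_1,\sigma_2}$. Since $(\xi,\eta)-\nabla K(z)=\nabla H(z)-d$, we have
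\begin{equation}\label{master}
\dot\E_{\sigma_1,\sigma_2}=-\sigma_1\ip{\dot\xi}u-\sigma_2\ip{\dot\eta}v-(1-\sigma_1)\Delta_1-(1-\sigma_2)\Delta_2+\ip{\nabla H(z)-d}{\dot z},
\end{equation}
where terms with coefficient zero are omitted. In particular, if $d$ is locally absolutely continuous, then
\begin{equation}\label{master1}
\dot\E=-\gamma_1\|u\|^2-\gamma_2\|v\|^2+\ip{\dot d}{\dot z}+\ip{\nabla H(z)-d}{\dot z}.
\end{equation}

\subsection{Lyapunov functionals}

Some of our functionals depend on the past of the trajectory, and some may jump. The next definition records what the convergence proof needs from them.

\begin{Def}
An essentially bounded measurable function $V:[0,+\infty)\to\R$ is a \emph{Lyapunov functional} for $z$ if there are a locally integrable function $D\ge0$ and a constant $C_1>0$ such that
\begin{equation}\label{lyap}
V'\le-D\ \text{ as distributions on }(0,+\infty),\qquad\|\dot z\|^2+|V-\Psi(P)|\le C_1D\ \text{ a.e.}
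\end{equation}
\end{Def}

All functionals below are essentially bounded by Lemmas \ref{bounded} and \ref{chain}. In each case $-D$ is the upper bound that we prove for the derivative.

\begin{theorem}\label{T13}
Under (C1) or (C3), the solution $z$ has a Lyapunov functional.
\end{theorem}

\begin{proof}
Under (C1) we have $d=\nabla H(z)$, so \eqref{master1} gives $\dot\E\le-(\gamma-1)\|\dot z\|^2$. By \eqref{close} we can take $V=\E$.

Under (C3), the function $d_1=\nabla_xH(z)$ is Lipschitz in time and $\|\dot d_1\|\le\|\dot z\|$. If $g$ is convex, then $\frac23\Delta_2\ge\|v\|^2$, and \eqref{master} gives
\begin{align*}
\dot\E_{1,0}&\le-3\|u\|^2+\|u\|\|\dot z\|+\|u\|\|v\|-\Delta_2\\
&\le-\big(2\|u\|^2-2\|u\|\|v\|+\|v\|^2\big)-\tfrac13\Delta_2 .
\end{align*}
The quadratic form in parentheses is positive definite, so we can take $V=\E_{1,0}=\E+\Delta_2$.

If $f$ is convex, then $p=\nabla F^*(\xi)$ is Lipschitz in time and $\|\dot p\|\le\|u\|+\frac13\|\dot z\|$. The derivative of $\hat x=\lambda x+bp$ obeys the same bound. Hence $\|\dot d_2\|\le\frac43\|\dot z\|$ and $\|\dot d\|\le\frac53\|\dot z\|$. Now \eqref{master1} gives $\dot\E\le-(3-\frac53-\frac12)\|\dot z\|^2$, and we take $V=\E$.
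\end{proof}

When both proximal maps are discontinuous, $\eta$ inherits the jumps of $p$ and cannot be differentiated. For bilinear interaction, the effect of these jumps can be controlled through \eqref{mono}.

\begin{theorem}\label{T24}
Under (C2) or (C4), the solution $z$ has a Lyapunov functional.
\end{theorem}

\begin{proof}
The case $b=0$ falls under (C1), so let $b>0$. Put
\[
K_i:=\tfrac{\gamma_i}2\|\cdot\|^2-H_i,\qquad S:=\nabla^2K_1(x),\qquad T:=\nabla^2K_2(y).
\]
Then $S,T\succeq(\gamma-1)I$, the matrix $S$ is bounded and Lipschitz in time, and
\[
\xi=\nabla K_1(x)-B\hat y,\qquad\eta=\nabla K_2(y)-B^\top\hat x,\qquad\ip{\nabla H(z)-d}{\dot z}=-(a+b)\ip u{Bv}.
\]

\emph{Step 1: cancellation of the coupling.} Let
\[
V_1:=\E_{b,a}-ab\ip u{Bv}=\E+\lambda\Delta_1+\mu\Delta_2-ab\ip u{Bv}.
\]
If $a=0$, then $\xi$ is Lipschitz in time. If $a>0$, we are in case (C4) and $\dot z$ is locally absolutely continuous. So \eqref{master} applies in both cases. Insert
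\[
\dot\xi=Su-B(v+a\dot v),\qquad\dot\eta=Tv-B^\top(u+b\dot u),
\]
omitting all terms with a factor $a$ if $a=0$. Every term containing $B$ cancels, and
\begin{equation}\label{V1}
\dot V_1=-b\ip{Su}u-a\ip{Tv}v-\lambda\Delta_1-\mu\Delta_2 .
\end{equation}
If $a>0$, then $V_1$ is a Lyapunov functional by \eqref{close}. From now on let $a=0$. It remains to obtain dissipation in $v$.

\emph{Step 2: a two-point inequality.} Write $\eta=\zeta-bB^\top p$, where $\zeta:=\nabla K_2(y)-\lambda B^\top x$ is Lipschitz in time. Let $s<t$ be times outside a suitable null set. Since $q_s\in\partial G^*(\eta_s)$,
\begin{align*}
\Phi_2(t)-\Phi_2(s)&\le\ip{\eta_t}{y_t-y_s}-\ip{\eta_t-\eta_s}{v_s}\\
&=\ip{\eta_t}{y_t-y_s}-\ip{\zeta_t-\zeta_s}{v_s}+b\ip{p_t-p_s}{Bv_s}.
\end{align*}
In the last term substitute $Bv_s=S_su_s-\dot\xi_s$. Since $p=x+u$ and $S_s\succeq0$,
\[
\ip{p_t-p_s}{S_su_s}\le\ip{x_t-x_s}{S_su_s}+\tfrac12\ip{S_su_t}{u_t}-\tfrac12\ip{S_su_s}{u_s}.
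\]
For $Q:=\Phi_2-\frac b2\ip{Su}u$ we obtain
\begin{equation}\label{two}
\begin{split}
Q_t-Q_s\le{}&\ip{\eta_t}{y_t-y_s}-\ip{\zeta_t-\zeta_s}{v_s}+b\ip{x_t-x_s}{S_su_s}\\
&-\tfrac b2\ip{(S_t-S_s)u_t}{u_t}-b\ip{p_t-p_s}{\dot\xi_s}.
\end{split}
\end{equation}

\emph{Step 3: averaging.} Apply $\frac2{h^2}\int_{t-h}^t\md s$ to \eqref{two} and let $h\downarrow0$. The left-hand side, as a function of $t$, converges to $Q'$ in distributions. The last term gives a nonpositive contribution by \eqref{mono}.

Each of the other four terms is an increment of a Lipschitz function times a bounded factor. Their averages are therefore uniformly bounded. They converge at every $t$ where $x,y,\zeta,S$ are differentiable and which is a Lebesgue point of $u$ and $v$. By dominated convergence,
\[
Q'\le\ip\eta v-\ip{Tv-\lambda B^\top u}v+b\ip{Su}u-\tfrac b2\ip{\dot Su}u .
\]
Put $V_2:=Q+\Phi_1-K(z)=\E-\frac b2\ip{Su}u$. Using $\dot\Phi_1=\ip\xi u-\ip{Su-Bv}u$, we find
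\begin{align*}
V_2'&\le-\ip{Tv}v-\lambda\ip{Su}u+2\lambda\ip u{Bv}-\tfrac b2\ip{\dot Su}u\\
&\le-\tfrac{\gamma-1}2\|v\|^2+C\|u\|^2 .
\end{align*}
Finally let $V:=(1-\ve)V_1+\ve V_2$. Since $b>0$, identity \eqref{V1} shows that for small $\ve>0$
\[
V'\le-c\|\dot z\|^2-(1-\ve)(\lambda\Delta_1+\Delta_2).
\]
Also $|V-\Psi(P)|\le C\|\dot z\|^2+\lambda\Delta_1+\Delta_2$ by \eqref{close}. This proves \eqref{lyap}.
\end{proof}

For general $H$ there is no such cancellation. We use \eqref{mono} instead to show that $u$ stays close, in the mean, to its average over times of order $1/\beta$.

\begin{theorem}\label{T5}
Under (C5), the solution $z$ has a Lyapunov functional.
\end{theorem}

\begin{proof}
Here $d$ is locally absolutely continuous, so \eqref{master1} holds. If $\gamma>(1+\beta)\ell$, we use the functional of \cite{BK},
\[
V:=\Psi(P)+\tfrac{\gamma_1}2\|u\|^2+\tfrac{\gamma_2}2\|v\|^2=\E+H(P)-H(z)-\ip d{\dot z}.
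\]
By \eqref{master1} and \eqref{dest},
\[
\dot V=-\gamma_1\|u\|^2-\gamma_2\|v\|^2+\ip{\nabla H(P)-d}{\dot z+\ddot z}\le-\big(\gamma-(1+\beta)\ell\big)\|\dot z\|^2,
\]
which proves the claim in this case.

Now let $\gamma>7\Lambda$. Since $a\le b$, we have $1+a\beta\le\Lambda$, and so $\kappa:=(1+a\beta)/\gamma\le1$. By \eqref{reg}, $\|\dot d_1\|\le(1+a\beta)\|\dot z\|$. Thus
\[
\dot\xi=\gamma_1(u+r),\qquad r:=-\dot d_1/\gamma_1,\qquad\|r\|\le\kappa\|\dot z\|.
\]
For a bounded function $k$ put $\tilde k(t):=\beta\int_0^te^{\beta(s-t)}k_s\,\md s$, so that $\frac{\md}{\md t}\tilde k=\beta(k-\tilde k)$. Let $w:=u-\tilde u$.

\emph{Step 1: correcting the energy.} The function $e:=\nabla_yH(x+b\tilde u,y)$ satisfies $\|d_2-e\|\le b\|w\|$ and $\|\dot e\|\le\|\dot z\|+b\beta\|w\|$. For $\E^\circ:=\E-\ip{d_2-e}v$, identity \eqref{master1} gives
\begin{equation}\label{E0}
\begin{split}
\dot\E^\circ&\le-\gamma\|\dot z\|^2+\ip{\dot d_1}u+\ip{\dot e}v-\ip{d_2-e}{\dot v}+\|\dot z\|^2\\
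&\le-(\gamma-3-a\beta)\|\dot z\|^2+2b\beta\|w\|\|\dot z\| .
\end{split}
\end{equation}

\emph{Step 2: dissipation in $w$.} Define
\[
J(t):=\beta\int_0^t\exp(\beta(s-t))\ip{p_t-p_s}{u_s+r_s}\,\md s .
\]
The weight is positive and increasing in $s$. Hence $J(t)$ is a positive superposition of the integrals in \eqref{mono}, and $J\ge0$. Moreover,
\[
\dot J=-\beta J+\ip{\dot p}{\tilde u+\tilde r},\qquad\dot p=u+\dot w+\beta w .
\]
For $W:=J-\ip w{\tilde u+\tilde r}-\frac12\|\tilde u\|^2+\|\tilde r\|^2$ we compute
\begin{align*}
\dot W&=-\beta J+\ip u{\tilde u+\tilde r}-\beta\|w\|^2+\beta\ip w{2\tilde r-r}+\tfrac\beta2\big(\|r\|^2-\|2\tilde r-r\|^2\big)\\
&\le-\beta J+\|u\|^2+\tfrac12\|\tilde u\|^2+\tfrac12\|\tilde r\|^2-\tfrac\beta2\|w\|^2+\tfrac\beta2\|r\|^2 .
\end{align*}
Since $\beta^{-1}\frac{\md}{\md t}\|\tilde k\|^2\le\|k\|^2-\|\tilde k\|^2$, the function $U:=W+\beta^{-1}(\|\tilde u\|^2+\|\tilde r\|^2)$ satisfies
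\begin{equation}\label{U}
\dot U\le-D_0-\tfrac\beta2\|w\|^2+M\|\dot z\|^2,
\end{equation}
where $D_0:=\beta J+\frac12\|\tilde u\|^2+\frac12\|\tilde r\|^2$ and $M:=3+\frac12\beta\kappa^2$.

\emph{Step 3: combining the two.} For $\nu>0$ let $V:=\E^\circ+\nu U$. By \eqref{E0}, \eqref{U} and Young's inequality,
\[
\dot V\le-\Big(\gamma-3-a\beta-\frac{2b^2\beta}\nu-\nu M\Big)\|\dot z\|^2-\nu D_0 .
\]
The infimum of $2b^2\beta/\nu+\nu M$ over $\nu>0$ is $2b\sqrt{6\beta+\beta^2\kappa^2}\le5b\sqrt\beta+2b\beta\kappa$. Furthermore,
\[
(1+a\beta)+\big(2+5b\sqrt\beta\big)+2b\beta\kappa\le\Lambda+\sqrt{29}\sqrt{1+b^2\beta}+\frac{2\Lambda^2}\gamma\le\Big(1+\sqrt{29}+\frac27\Big)\Lambda<7\Lambda .
\]
So for a suitable $\nu$ we have $\dot V\le-c\|\dot z\|^2-\nu D_0$. Finally, $|V-\Psi(P)|\le C(\|\dot z\|^2+D_0)$ by \eqref{close} and the definitions of $\E^\circ$ and $U$.
\end{proof}

\subsection{Global convergence through the KL property}

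We apply the KL inequality to $\Psi$ at the proximal point $P$. The difference between $\Psi(P)$ and $V$ is absorbed by the dissipation.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold and let $\Psi$ be a KL function. Let $z$ be a bounded solution of \eqref{dyn}, and suppose that one of (C1)--(C5) is satisfied. Then:
\begin{enumerate}
\item $\dot z\in L^1([0,+\infty);\R^n\times\R^m)$;
\item $z(t)$ converges as $t\to+\infty$ to an equilibrium $\bar z$ of \eqref{dyn}. In particular, $\bar z\in\crit(\Psi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems \ref{T13}--\ref{T5} there are $V,D,C_1$ satisfying \eqref{lyap}. After a change on a null set, $V$ is nonincreasing and $\dot V\le-D$ a.e. It has a finite limit $V_*$, and $D$ is integrable. Put $R:=V-V_*\ge0$. Let $\mathcal T$ be a set of times of full measure on which \eqref{fy}, \eqref{subgrad} and the second inequality in \eqref{lyap} hold. The set
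\[
\Omega:=\bigcap_{j\ge1}\operatorname{cl}\{z(t):t\in\mathcal T,\ t\ge j,\ D(t)\le1/j\}
\]
is nonempty and compact.

Let $\bar z=(\bar x,\bar y)\in\Omega$. Choose $t_k\in\mathcal T$ with $t_k\to+\infty$, $z(t_k)\to\bar z$ and $D(t_k)\to0$. Then $\dot z(t_k)\to0$, so $P(t_k)\to\bar z$ and $\xi(t_k)\to\bar\xi:=\gamma_1\bar x-\nabla_xH(\bar z)$. By \eqref{fy} and the continuity of $F^*$,
\[
F(p(t_k))\to\ip{\bar\xi}{\bar x}-F^*(\bar\xi)\le F(\bar x).
\]
Lower semicontinuity of $F$ forces equality. The same holds for $G$. Thus $\bar z$ is an equilibrium, and $\Psi(\bar z)=\lim_k\Psi(P(t_k))=V_*$.

Let $\ve$ and $\vp$ be given by Lemma \ref{ukl} for $\Psi$ and $\Omega$. By \eqref{lyap} and the definition of $\Omega$, there are $t_0$ and $\delta>0$ such that $R<\ve$ on $[t_0,+\infty)$ and
\[
\dist(P(t),\Omega)<\ve,\quad\Psi(P(t))<V_*+\ve\qquad\text{for all }t\in\mathcal T\text{ with }t\ge t_0,\ D(t)<\delta .
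\]
Take $t\in\mathcal T$ with $t\ge t_0$ and $R(t)>0$. If $D<\delta$ and $2C_1D<R$ at this time, then $\Psi(P)-V_*\ge R/2$. In that case \eqref{KL}, the concavity of $\vp$, \eqref{subgrad} and \eqref{lyap} give $C_2\vp'(R/2)\sqrt D\ge1$ with a constant $C_2$. So at least one of
\[
D\ge\delta,\qquad 2C_1D\ge R,\qquad C_2\vp'(R/2)\sqrt D\ge1
\]
holds. Each of them implies
\begin{equation}\label{psi}
\psi'(R)\sqrt D\ge1,\qquad\text{where}\quad\psi(s):=\frac s{\sqrt\delta}+2\sqrt{2C_1s}+2C_2\vp(s/2).
\end{equation}
Hence $\sqrt D\le\psi'(R)D\le-\frac{\md}{\md t}\psi(R)$ for a.e.\ $t\ge t_0$ with $R(t)>0$. If $R$ vanishes at some time, then $D=0$ a.e.\ afterwards. Since $\psi(R)$ is nonincreasing and nonnegative, we conclude that
\begin{equation}\label{length}
\int_t^\infty\|\dot z(s)\|\,\md s\le\sqrt{C_1}\,\psi(R(t))\qquad\text{for all }t\ge t_0 .
\end{equation}
Thus $z$ has finite length and converges. Its limit is the only point of $\Omega$, and so it is an equilibrium.
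\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem \ref{main} contains \cite[Theorem 8]{BK}, read with condition \eqref{old}. Indeed, $1\le\ell\le1+\frac{\lambda+\mu}2$, so \eqref{old} implies $\gamma>(1+\beta)\ell$. The regularization used there is
\[
\mathcal H(z,z')=\Psi(z)+\tfrac{\gamma_1}2\|x-x'\|^2+\tfrac{\gamma_2}2\|y-y'\|^2 .
\]
It satisfies $\mathcal H(z,z)=\Psi(z)$ and $\partial\mathcal H(z,z)=\partial\Psi(z)\times\{0\}$, so its KL property implies that of $\Psi$.

\item In case (C2) with $(\lambda,\mu)\ne(1,1)$, the proof uses $\gamma>1$ only for the strong convexity of $K_1$ and $K_2$. In the original scaling it therefore suffices that $\gamma_iL$ exceed the Lipschitz constant of $\nabla H_i$ for $i=1,2$, whatever the size of $B$. This is the stepsize rule of the PALM algorithm \cite{BST}.

\item If $\dom\Psi$ is bounded, then every solution is bounded, by \eqref{avg} and its analogue for $y$. For such a KL function, under (C1), (C2) or (C3), solutions exist from almost every starting point and all solutions converge. No hypothesis on the trajectory remains.
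\end{enumerate}
\end{remark}

\subsection{Convergence rates}

The rates are expressed through an exponent of the objective function itself.

\begin{theorem}
In the situation of Theorem \ref{main}, let $\theta\in[0,1)$ be a \L ojasiewicz exponent of $\Psi$ at $\bar z$. Then there are $C,c>0$ such that for all large $t$:
\begin{enumerate}
\item if $\theta\le\frac12$, then $\|z(t)-\bar z\|\le Ce^{-ct}$;
\item if $\theta>\frac12$, then $\|z(t)-\bar z\|\le Ct^{-\frac{1-\theta}{2\theta-1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Omega=\{\bar z\}$, we may take $\vp(s)=cs^{1-\theta}$ in the previous proof. Put $\vartheta:=\max\{\theta,\frac12\}$. Then $\psi'(s)\le Cs^{-\vartheta}$ near zero. By \eqref{length} we may assume that $R>0$ throughout. For large $t$, \eqref{psi} and \eqref{length} give
\[
\dot R\le-D\le-cR^{2\vartheta}\ \text{ a.e.},\qquad\|z(t)-\bar z\|\le CR(t)^{1-\vartheta}.
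\]
If $\vartheta=\frac12$, the nondecreasing function $-\log R$ has derivative at least $c$ a.e., so it grows at least linearly. If $\vartheta>\frac12$, the same is true of $R^{1-2\vartheta}$. Both estimates follow.
\end{proof}

A small exponent of $\Psi$ does not give convergence in finite time: if $f$ and $g$ are indicator functions of the origin, then $z(t)=e^{-t}z_0$.

\section{Examples of nonconvergence}\label{sec5}

In this section $L=1$ and $\gamma_1=\gamma_2=\gamma$. All data are semi-algebraic and satisfy Assumption \ref{A1}, so $\Psi$ and $\mathcal H$ are KL functions. In the first two examples we identify $\R^2$ with $\mathbb C$, equipped with the real scalar product.

\begin{example}\label{ex1}
Let $0<\gamma\le1$, and let $\lambda,\mu\in[0,1]$ and $\beta>0$ be arbitrary. Let $f$ be the indicator function of the unit circle, $g=0$, and $H(x,y)=\frac\gamma2|x|^2+\frac12|y|^2$. The argument of the first proximal map is zero, so its value is the whole circle. Hence
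\[
x(t)=\frac{e^{i\beta t}}{1+i\beta},\qquad y(t)=0
\]
is a nonconstant periodic solution satisfying \eqref{reg}. Thus the bound $\gamma>1$ in (C1), (C2) and (C4) cannot be relaxed.
\end{example}

\begin{remark}\label{missing}
In the arXiv version of \cite{BK}, condition \eqref{old} appears as (11), without the first summand $1$. This summand is present in the estimates in the proof of Theorem 4 there, and is lost when they are added up. It cannot simply be omitted: for $\gamma=1$, $\lambda+\mu<2$ and small $\beta$, Example \ref{ex1} satisfies the printed condition and all other hypotheses of \cite[Theorem 8]{BK}.
\end{remark}

\begin{example}\label{ex2}
Fix a semi-algebraic $C^2$ function $\chi:\mathbb C^2\to\R$ which has compact support in $\{|x|<|y|\}$ and equals $1$ near $\{|x|\le\frac12,\ |y|=1\}$. A product of piecewise polynomial cutoffs in $|x|^2$ and $|y|^2$ will do. For $k\in\mathbb C$ put
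\[
\Theta_k(x,y):=\chi(x,y)\ip x{ky}.
\]
This is real-linear in $k$, so $\|\nabla^2\Theta_k\|\le C_0|k|$ with an absolute constant $C_0\ge1$. Let $c_0:=1/(2\sqrt2\,C_0)$.

Let $\lambda,\mu,\beta$ and $\gamma$ satisfy $1<\gamma\le c_0\Lambda$. Put
\[
\alpha_1:=1+ia\beta,\qquad\alpha_2:=1+ib\beta,\qquad\rho:=|\alpha_1\alpha_2|^{1/2}.
\]
Then $\rho\ge\Lambda/\sqrt2\ge2C_0\gamma\ge2$. We construct data for which
\[
x(t)=|\alpha_1|^{1/2}e^{i\beta t},\qquad y(t)=|\alpha_2|^{1/2}e^{i\beta t}
\]
is a solution. This curve satisfies \eqref{reg}, and $\hat y=\alpha_1y$, $\hat x=\alpha_2x$, $P=(1+i\beta)z$. The numbers
\[
r_1:=|\hat y(t)|=\rho|x(t)|,\qquad r_2:=|\hat x(t)|=\rho|y(t)|
\]
do not depend on $t$. Let $\ve:=\gamma/(1+\beta^2)$ and $\omega:=\gamma-\ve(1+i\beta)$, so that $|\omega|=\gamma\beta/\sqrt{1+\beta^2}<\gamma$. The quotients $k_1:=\omega x(t)/\hat y(t)$ and $k_2:=\omega y(t)/\hat x(t)$ are also constant, with modulus at most $\gamma/\rho$. Define
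\[
H(x,y):=r_1^2\,\Theta_{k_1}\Big(\frac x{r_1},\frac y{r_1}\Big)+r_2^2\,\Theta_{k_2}\Big(\frac y{r_2},\frac x{r_2}\Big).
\]
The two summands have disjoint compact supports. So $H$ is bounded and $\|\nabla^2H\|\le C_0\gamma/\rho\le1$.

Since $\rho\ge2$, we have $H(x,y)=\ip x{k_1y}$ near $(x(t),\hat y(t))$ and $H(x,y)=\ip y{k_2x}$ near $(\hat x(t),y(t))$. Along the curve, therefore,
\[
d=\omega z,\qquad(\xi,\eta)=(\gamma-\omega)z=\ve P .
\]
Let $f=g$ equal $-\frac{\gamma-\ve}2|\cdot|^2$ on a closed disc containing all $p(t)$ and $q(t)$, and $+\infty$ outside. Then $F=G=\frac\ve2|\cdot|^2$ on the disc, and \eqref{fy} holds. Thus $z$ is a nonconstant periodic solution.

Here $f$ and $g$ are sums of a convex and a smooth function, so they obey the chain rule of \cite{BK}. Their proximal maps in \eqref{dyn} are single-valued and Lipschitz continuous.
\end{example}

Theorem \ref{main} and Examples \ref{ex1} and \ref{ex2} together determine the stepsize threshold.

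\begin{theorem}
There is an absolute constant $c_0>0$ such that the following holds for all $\lambda,\mu\in[0,1]$, $\beta>0$ and $\gamma_1=\gamma_2=\gamma>0$.
\begin{enumerate}
\item If $\gamma>7\Lambda$, then every bounded solution satisfying \eqref{reg} converges, for all data satisfying Assumption \ref{A1} for which $\Psi$ is a KL function.
\item If $\gamma\le\max\{1,c_0\Lambda\}$, then there are semi-algebraic data on $\R^2\times\R^2$ satisfying Assumption \ref{A1} for which \eqref{dyn} has a nonconstant periodic solution satisfying \eqref{reg}.
\end{enumerate}
\end{theorem}

As $\beta\to+\infty$, the threshold for $\gamma$ is thus of order $1$, $\sqrt\beta$ or $\beta$, according as two, one or none of $\lambda,\mu$ equal $1$. If $(\lambda,\mu)\ne(1,1)$, then Example \ref{ex2} applies to any given $\gamma>1$ once $\beta$ is large. So the structural hypotheses in (C2)--(C4) cannot be dropped, however small the stepsize. The last example shows that the same is true of the regularity hypothesis in (C4).

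\begin{example}
Let $\lambda,\mu<1$ and $\gamma>0$. Let $f=g$ be the indicator function of $\{-1,1\}\subset\R$, and $H(x,y)=\frac14(x-y)^2$. For $\delta\in(0,1)$ let $x=y$ solve $\dot x+x=s(t)$ with $x(0)=0$, where $s$ starts at $1$, switches to $-1$ whenever $x$ reaches $\delta$, and switches back to $1$ whenever $x$ reaches $-\delta$. This curve is periodic, $p=q=s$, and
\[
\xi=\gamma x+\tfrac a2(s-x),\qquad\eta=\gamma x+\tfrac b2(s-x).
\]
Since $a,b>0$, both $\xi$ and $\eta$ have the sign of $s$ when $\delta$ is small. Hence \eqref{fy} holds, and $z$ is a bounded solution which does not converge.
\end{example}

We have not determined the best constants in (C3) and (C5), nor whether Theorem \ref{existence} holds for every starting point.

\end{document}
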